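# A Near-Linear Query Lower Bound for Nearest Neighbor Search on Long Random Codes, Assuming Hardness of Juntas and Orthogonal Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Indexes for exact Hamming search are commonly analyzed on uniformly random codes, where queries of small radius are cheap. We study the cost of finding the true nearest neighbor in this model, for $n$ codes of length $n^\varepsilon$ and any fixed $0<\varepsilon<1$. We assume that noisy juntas are pseudorandom against polynomial-size circuits, which holds if sparse parity with noise is pseudorandom at every constant noise rate. Under this assumption we give a worst-case to average-case reduction. Polynomial preprocessing and query time $n^\alpha$ on uniform codes yield polynomial preprocessing and query time $n^{\max(\alpha,\varepsilon)+\zeta}$ on arbitrary codes of length $\log^{2-\eta}n$, for all $\eta,\zeta>0$. If the Orthogonal Vectors conjecture also holds, then for every $\delta>0$ no data structure with polynomial preprocessing finds the nearest uniform code to a uniform query in time $n^{1-\delta}$, even with only constant success probability.

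**Index Terms**—Nearest neighbor search, binary codes, curse of dimensionality, average-case complexity, partial match

## 1 Introduction

Exact nearest neighbor search over binary codes asks us to store $n$ strings of $p$ bits so that the string closest to a query in Hamming distance can be found quickly. Adversarial datasets seem to defeat every index, so practical methods are usually analyzed on uniformly random codes. Multi-index hashing is analyzed in this way [1]. So is the Hamming Weight Tree of Eghbali, Ashtiani and Tahvildari [2], who bound the expected cost of reporting all codes within distance $r$ by $O(p\log p\,(\log n)^{4r})$.

That bound is useful only for small $r$. When $p\gg\log n$, the nearest of $n$ uniform codes lies at distance $p/2-\Theta(\sqrt{p\log n})$ from a uniform query, and known indexes do little better than a scan. Published lower bounds do not explain this. They are either at most about $p$, or restricted to particular kinds of index, or proved for specially constructed datasets. We are left with a basic question: *on uniformly random codes, can any data structure find the true nearest neighbor in far fewer than $n$ steps?*

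We give a conditional negative answer for $p=\lfloor n^\varepsilon\rfloor$, where $0<\varepsilon<1$ is any constant. It rests on two existing assumptions, stated in Section 2. Hypothesis J says that noisy juntas are pseudorandom, and Hypothesis OV is the Orthogonal Vectors conjecture.

- **Under J and OV**, no data structure with polynomial preprocessing answers uniform queries on uniform codes in time $O(n^{1-\delta})$ with constant success probability, for any $\delta>0$ (Corollary 1). A scan costs $O(np)$, so the exponent is optimal apart from the cost of one distance computation. The bound covers every online structure with polynomial insertion time.
- **Under J alone**, an index with query exponent $\alpha$ for uniform codes yields one with exponent arbitrarily close to $\max(\alpha,\varepsilon)$ for every dataset of length $\log^{2-\eta}n$ (Theorem 2). Both indexes use polynomial preprocessing.

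Under the same assumptions, the corresponding statements hold for planted partial match queries on a random matrix (Theorem 1 and Corollary 1).

The reduction disguises an arbitrary dataset as a random one, and the disguise must hold up even when a query is revealed. Its main new tool is a way to hide, among random columns, a few columns with almost no entropy. A junta hides only one bit of redundancy among $k+1$ columns. Section 3 amplifies this until the entropy rate is arbitrarily small, while the number of columns grows by only a constant factor. Section 4 uses such blocks to reduce worst-case search to random partial match, and Section 5 passes to nearest neighbors.

## 2 Background Review

The problem goes back to Minsky and Papert [3]. In the cell-probe model, polynomial space forces $\Omega(p/\log n)$ probes [4], and related bounds hold on uniform data [5]. None of these excludes query time polynomial in $p$. Larger bounds for random data are known in restricted models. Pestov proves an $\Omega(n^{1/4})$ bound for metric trees with simple decision functions [6]. Andoni, Laarhoven, Razenshteyn and Waingarten obtain tight trade-offs for list-of-points structures [7].

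For general data structures, the Orthogonal Vectors conjecture gives near-linear bounds in the worst case [8], [9], [10]; see [11] for an exposition. These hard instances are far from uniform, and random instances may well be easier. Indeed, Alman, Andoni and Zhang gave a batch algorithm for uniform codes of length $O(\log n)$ that improved on the best worst-case bound then known [12]. Average-case fine-grained hardness has been proved for polynomial evaluation problems [13] and conjectured for a planted form of Orthogonal Vectors [14]. Vaikuntanathan and Zamir use cryptographic assumptions to obtain worst-case to average-case reductions in linear algebra [15]. We know of no published reduction of this kind for nearest neighbor search on uniform codes.

Several of our ingredients are borrowed. Composing a pseudorandom generator with itself is classical [16]. Christ and Gunn hide parity checks at secret positions [17]. Applebaum, Barak and Wigderson hide a small set of dependent outputs, using an additional assumption on planted graphs [18]. The polynomial test in Section 4 is the Aaronson–Wigderson protocol [19], brought to similarity search in [20], [10]. We mask it in the manner of conditional disclosure of secrets [21]. Section 5 uses hyperplane rounding [22].

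**Hypothesis J.** *For every $\theta\in(0,1/2)$ and every $c$, there are an integer $k\ge1$ and a function $g:\{0,1\}^k\to\{0,1\}$ with the following property for all large $m$. Draw distinct indices $i_1,\dots,i_k\in[m]$ uniformly, once. Then no circuit of size $m^c$ distinguishes, with advantage $1/2$, between uniform strings and $m^c$ independent examples*
$$\big(x,\ g(x_{i_1},\dots,x_{i_k})\oplus e\big),$$
*where $x$ is uniform in $\{0,1\}^m$ and $e$ is Bernoulli$(\theta)$.*

With $g$ equal to parity, this is the decision form of sparse parity with noise. The hypothesis also follows from pseudorandomness of noiseless juntas, such as the candidate of Blum, Furst, Kearns and Lipton [23]. Valiant's algorithms for these problems take time $m^{\Theta(k)}$ [24]. We need only that the exponent is unbounded.

**Hypothesis OV.** *For every $\delta>0$ there is a $C$ such that no randomized $O(N^{2-\delta})$-time algorithm decides whether two sets of $N$ vectors in $\{0,1\}^{C\log N}$ contain an orthogonal pair, one from each set.*

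Hypothesis OV was traditionally derived from the Strong Exponential Time Hypothesis, which was announced to be false in October 2026 (see [25]). We are not aware of a refutation of OV itself. We use it only in Corollary 1.

Logarithms are to base two. Algorithms are randomized and run on a RAM with $O(\log n)$-bit words. Two distributions are *$S$-indistinguishable* if every circuit of size $S$ has advantage below $1/S$ between them. Circuits may use random coins, since these can be fixed by averaging.

## 3 Hiding a Block of Low Entropy

We first put Hypothesis J into a convenient form and then apply it recursively.

### 3.1 Depth One Block

A *grouped example* consists of $k$ groups $x^1,\dots,x^k$ of $m$ uniform bits, together with the label $g(x^1_{i_1},\dots,x^k_{i_k})\oplus e$. The secret $(i_1,\dots,i_k)$ is uniform in $[m]^k$ and is shared by all examples.

**Proposition 1.** *Assume J. For every $\theta$ and $c\ge1$ there are $k$ and $g$ such that, for all large $m$, a sequence of $m^c$ grouped examples is $m^c$-indistinguishable from uniform strings.*

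*Proof.* Take $k$ and $g$ from Hypothesis J with exponent $4c+3$. Suppose that some circuit violates the claim, and let $A_0$ be its acceptance probability on uniform strings.

Given ordinary examples on $km$ variables, permute the variables by a random $\sigma$ and cut them into $k$ groups. Let $A(\sigma)$ be the resulting acceptance probability. With probability at least $k^{-k}$, the $h$th relevant variable lands in group $h$ for every $h$. Conditioned on this event, the secret is uniform in $[m]^k$. Hence $|A(\sigma)-A_0|\ge m^{-c}/2$ with probability at least $k^{-k}m^{-c}/2$. On uniform strings, $A(\sigma)=A_0$ for every $\sigma$.

Try $m^{c+1}$ permutations, and estimate each $A(\sigma)$ from $m^{2c+1}$ fresh batches of examples. Accept if some estimate differs from $A_0$ by more than $m^{-c}/4$. By Hoeffding's inequality this test has advantage $1-o(1)$. Its size is at most $(km)^{4c+3}$, which contradicts J. ∎

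### 3.2 Blocks of Larger Depth

Define randomized maps $\mathrm{Enc}_j$ from $k^j$ bits to $(k+1)^j$ bits. Let $\mathrm{Enc}_0$ be the identity. For $\mu_1,\dots,\mu_k\in\{0,1\}^{k^{j-1}}$, put $\mu_{k+1}=g(\mu_1,\dots,\mu_k)\oplus e$, where $g$ acts bitwise and $e$ has independent Bernoulli$(\theta)$ entries. Then set
$$\mathrm{Enc}_j(\mu_1,\dots,\mu_k)=\big(\mathrm{Enc}_{j-1}(\mu_1),\dots,\mathrm{Enc}_{j-1}(\mu_{k+1})\big),\tag{1}$$
with independent noise in the recursive calls. By induction, $\mathrm{Enc}_j$ uses $(k+1)^j-k^j$ noise bits.

A *cell* is a matrix with $\ell M$ columns, divided into $\ell$ *classes* of $M$ columns each. A *key* selects one column from each class, uniformly and independently.

**Proposition 2.** *Assume J. For all $\gamma>0$ and $c\ge1$, there are an integer $\ell$ and a distribution $\mathcal A$ on $\{0,1\}^\ell$, samplable in constant time, with $\mathcal A(0^\ell)\ge2^{-\gamma\ell}$ and the following property for all large $M$.*

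*Fix $R\le M^c$ and $f_1,\dots,f_R\in\{0,1\}^\ell\cup\{\bot\}$. Draw a key and form a cell with $R$ rows. Whenever $f_i\ne\bot$, the key columns of row $i$ hold $f_i\oplus\xi_i$, where the $\xi_i$ are independent samples from $\mathcal A$. All other entries are uniform. Then the cell is $M^c$-indistinguishable from a uniform matrix.*

*Proof.* Choose a dyadic $\theta$ with $1-\theta\ge2^{-\gamma/2}$. Take $k$ and $g$ from Proposition 1 with exponent $c+3$. Choose $t\ge1$ with $(k/(k+1))^t\le\gamma/2$, and put $\ell=(k+1)^t$.

Let $\xi^*$ be the output of $\mathrm{Enc}_t$ on the zero message with no noise. Let $\mathcal A$ be the law of $\mathrm{Enc}_t(\mu)\oplus\xi^*$ for uniform $\mu$. Then
$$\mathcal A(0^\ell)\ge2^{-k^t}(1-\theta)^\ell\ge2^{-\gamma\ell}.$$

It suffices to treat the cell $Z$ whose key columns hold an independent $\mathrm{Enc}_t(\mu)$ in every row. To obtain the stated cell from $Z$, add the $h$th bit of $f_i\oplus\xi^*$ to all of class $h$ in row $i$, and replace the rows with $f_i=\bot$ by uniform rows. This operation preserves the uniform distribution.

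*Configurations.* Identify the classes with the leaves of the complete $(k+1)$-ary tree of height $t$. A *block* at a node of height $j$ occupies one column in each class below that node. In every row it holds an independent value of $\mathrm{Enc}_j$ on a uniform message. In particular, a block at a leaf is a uniform column.

A *configuration* specifies the number of blocks at each node, so that every class is covered by exactly $M$ blocks. It defines a random cell: independently in each class, match the columns to the covering blocks by a uniform bijection. The configuration with only leaf blocks gives the uniform matrix. The one with a single root block, and otherwise only leaf blocks, gives $Z$.

*Splitting.* Put $m=\lfloor(M-1)/t\rfloor$. A *split* removes one block at an internal node $\nu$ and adds one block at each of its children $\nu_1,\dots,\nu_{k+1}$. It is *legal* if every child already has at least $m$ blocks. We claim that a legal split changes the acceptance probability of any circuit of size $O(M^{c+2})$ by at most $m^{-c-3}$.

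Let $\nu$ have height $j$. For each row, take $k^{j-1}$ strings that are either grouped examples or uniform. For $h\le k$ and $i\in[m]$, collect their bits in position $i$ of group $h$ into a message, and encode it by $\mathrm{Enc}_{j-1}$. This produces $m$ candidate blocks at each of $\nu_1,\dots,\nu_k$. Encode the labels in the same way to produce one candidate block at $\nu_{k+1}$.

If the strings are uniform, these $km+1$ blocks are independent. If they are grouped examples, then by (1) the $k$ blocks selected by the secret and the label block together form one block at $\nu$. The other $m-1$ candidates at each of $\nu_1,\dots,\nu_k$ are independent of it and of one another.

Generate all remaining blocks and the bijections directly. Because the bijections are uniform, the resulting cell has the law of the configuration before the split when the strings are examples, and after the split when they are uniform. The simulation has size $O(RM)$, so Proposition 1 proves the claim.

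*Two sequences of splits.* Start with one block at the root, $m$ blocks at every other internal node, and $M-1-(t-1)m\ge m$ blocks at every leaf. Split all blocks, one level at a time from the top. Each split is legal because the level below has not yet been split. The result is the uniform matrix.

Now start again and make the same pass, leaving the root block alone. The result is $Z$.

Each pass has at most $\ell M$ splits, since there are fewer than $\ell$ internal nodes and each holds at most $M$ blocks. The total advantage is at most $2\ell M\,m^{-c-3}<M^{-c}$. ∎

The same decoy blocks at a node serve for every split of its parent. Giving each block its own decoys would take about $m^t$ columns, and the argument would fail because $t$ exceeds $k$ when $\gamma$ is small.

## 4 Random Partial Match

Fix $0<\varepsilon<1$ and $C>0$, and put $p=\lfloor n^\varepsilon\rfloor$ and $L=\lceil C\log n\rceil$. In *random partial match*, a row index $J\in[n]$ and an $L$-element set $Q\subseteq[p]$ are chosen uniformly. The matrix $W\in\{0,1\}^{n\times p}$ is zero in row $J$ on $Q$ and uniform elsewhere. A data structure preprocesses $W$, receives $Q$, and must return $J$.

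A *worst-case index with exponent $\alpha$* preprocesses any $n$ codes in polynomial time. For each query it returns a nearest code in time $O(n^\alpha)$, with probability at least $1-1/n$.

Whenever we run a data structure, we stop it at its time bound and undo the writes of each query afterwards. We may therefore run it on arbitrary inputs.

**Theorem 1 [Random Partial Match].** *Assume J. Suppose that random partial match has a data structure with polynomial preprocessing, query time $O(n^\alpha)$ for some $\alpha>0$, and success probability $n^{-o(1)}$. Then for all $\eta,\zeta>0$ there is a worst-case index with exponent $\alpha+\zeta$ for codes of length $d=\lfloor\log^{2-\eta}n\rfloor$.*

The rest of this section proves the theorem.

### 4.1 Encoding the Dataset

Preprocessing followed by one query can be simulated by a circuit of size $n^{c_1}$, for some constant $c_1\ge1$. Apply Proposition 2 with $\gamma=\zeta/(2C)$ and $c=2(c_1+2)/\varepsilon$, obtaining $\ell$ and $\mathcal A$.

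Put $B=\lceil L/\ell\rceil$. For notational convenience we assume $L=B\ell$. Otherwise, the surplus classes of the cells with $b=B$ below are overwritten with uniform bits and omitted from queries.

Let $s=\max(2,\lceil\sqrt d\rceil)$, and pad all codes with zeros to $s^2$ bits. Let $\mathbb F$ be the prime field whose size $P$ is the least prime above $\max(B,s^2)$. For a code $y$, let $\hat y:\mathbb F\to\mathbb F^s$ be the polynomial map of degree less than $s$ whose value at $b=1,\dots,s$ is the $b$th substring of $s$ bits of $y$.

Write $\Delta(u,a)=\sum_j(u_j-a_j)^2$. The polynomial $\phi_{y,z}(b)=\Delta(\hat y(b),\hat z(b))$ has degree at most $2s-2$ and satisfies
$$\sum_{b=1}^s\phi_{y,z}(b)=\|y-z\|_H\quad\text{in }\mathbb F.\tag{2}$$

We also need *masks* $f(1),\dots,f(B)\in\{0,1\}^\ell$. Let $w=\max(\ell,\lceil\log B\rceil)$. Evaluate a random polynomial of degree less than $2s$ over $\mathrm{GF}(2^w)$ at $B$ distinct points, and keep $\ell$ bits of each value. Any $2s$ masks are independent and uniform. The polynomial is zero with probability $2^{-2sw}$.

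Since $s\le\log^{1-\Omega(1)}n$, both $P^s$ and $2^{sw}$ are $n^{o(1)}$. Put $D=BP^s$ and $M=\lfloor p/(D\ell)\rfloor=n^{\varepsilon-o(1)}$.

Let $y_1,\dots,y_n$ be the dataset. A *trial* has parameters $r\in\{0,\dots,d\}$ and $j\in\{0,\dots,\lceil\log n\rceil\}$. It builds an $n\times p$ matrix as follows.

1. Allocate a cell of $\ell M$ columns, with an independent key, to every pair $(b,a)\in[B]\times\mathbb F^s$.
2. Declare each code *active* independently with probability $2^{-j}$. For each active $y_i$, draw masks $f_i$. Also draw a polynomial $\psi_i$ uniformly among those of degree at most $2s-2$ with $\sum_{b=1}^s\psi_i(b)=r$.
3. Call cell $(b,a)$ *open* in row $i$ if $y_i$ is active and $\Delta(\hat y_i(b),a)=\psi_i(b)$. In that case, its key columns in row $i$ hold $f_i(b)$ plus a fresh sample from $\mathcal A$. All other entries of the matrix are uniform.
4. Permute the rows and the columns uniformly, and preprocess the matrix with the partial match structure.

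Given a query $z$, call the cells $(b,\hat z(b))$, $b\in[B]$, the *read cells*. Submit the set $Q$ of their $L$ key columns. The returned row identifies a candidate code.

The index consists of $\lceil n^{3\zeta/4}\rceil$ independent trials for each pair $(r,j)$. It returns the closest of all the candidates. Preprocessing is polynomial, and a query takes $O(n^{\alpha+\zeta})$ time.

### 4.2 Success Probability

Fix $z$, and let $r$ be its distance to the dataset. Choose $j$ so that the number of codes at distance $r$ lies in $(2^{j-1},2^j]$. With probability at least $1/(2e)$, exactly one of these codes is active. Condition on such a set of active codes, and call that code $y_*$.

Let $\mathcal E$ be the event that the following three conditions hold:

- $\psi_*=\phi_{y_*,z}$, which is possible by (2) and opens every read cell in this row;
- the mask polynomial of $y_*$ is zero;
- the $B$ samples from $\mathcal A$ in the read cells of this row are zero.

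Then
$$\Pr[\mathcal E]\ge P^{-2s}\,2^{-2sw}\,2^{-\gamma L}=n^{-\zeta/2-o(1)}.$$
Condition on $\mathcal E$, and let $J$ be the position of the row of $y_*$ after permutation. This row is zero on $Q$.

*Unread cells.* Consider one unread cell, and fix all the $\psi_i$ and $f_i$. The key and samples of this cell are independent of the other cells, of $Q$, and of $\mathcal E$. Proposition 2 therefore applies, with message $f_i(b)$ in open rows and $\bot$ in the others.

Since $M^c\ge n^{c_1+2}$, replacing the cell by a uniform matrix changes the probability of returning $J$ by at most $n^{-2}$. Replace all the unread cells in turn. The total change is at most $Dn^{-2}\le1/n$.

*Read cells.* Let $y_i$ be any other active code. Its distance from $z$ differs from $r$, and both numbers are less than $P$. By (2), the polynomial $\phi_{y_i,z}-\psi_i$ is nonzero. Hence at most $2s-2$ read cells are open in row $i$.

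After the replacements, the masks of row $i$ occur only in those cells. They are independent and uniform there, so the entire row is uniform, even given the keys. Rows of inactive codes are uniform by construction, and the row of $y_*$ is uniform outside $Q$.

After the permutations, $(W,Q,J)$ thus has exactly the distribution of random partial match. The structure returns $J$ with probability $n^{-o(1)}$ on this distribution, and hence with probability $n^{-o(1)}-1/n$ before the replacements.

One trial with parameters $(r,j)$ therefore finds a nearest code with probability at least $n^{-\zeta/2-o(1)}$. All $\lceil n^{3\zeta/4}\rceil$ such trials fail with probability less than $1/n$. This proves Theorem 1. ∎

## 5 Nearest Neighbor Search on Uniform Codes

Keep $p=\lfloor n^\varepsilon\rfloor$. An *average-case index with exponent $\alpha$* preprocesses $n$ codes of length $p$ in polynomial time and answers a query in time $O(n^\alpha)$. When the codes and the query are independent and uniform, it must return the position of a nearest code with probability at least some constant $\beta>0$. Nothing is required on other distributions.

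By Markov's inequality, this definition includes exact structures whose time bounds hold only in expectation over uniform data and queries. It also includes online structures with polynomial insertion time.

We now write codes as $\pm1$ vectors, so that a nearest code maximizes the inner product with the query. Inner products are integers congruent to $p$ modulo $2$, and $v$ ranges over these values.

### 5.1 Planted Neighbors

Choose $J$ uniformly. Choose $(x_J,q)$ uniformly subject to $\langle x_J,q\rangle=v$, and let the other codes be uniform. Write $h(v)$ for the probability that the index returns $J$. Put $v_{\max}=2\sqrt{p\log n}$.

**Proposition 3.** *Every average-case index satisfies*
$$\sum_{0\le v\le v_{\max}}h(v)=\Omega\big(\sqrt{p/\log n}\big).$$

*Proof.* Let $\pi(v)$ be the probability that two uniform codes have inner product $v$, and let $\tau(v)=\sum_{v'\ge v}\pi(v')$. We have $\pi(v+2)/\pi(v)=(p-v)/(p+v+2)$. So for $0\le v\le v_{\max}$, the next $\lfloor\sqrt{p/\log n}\rfloor$ values of $\pi$ are all $\Omega(\pi(v))$. Consequently,
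$$\pi(v)=O\big(\tau(v)\sqrt{\log n/p}\big).\tag{3}$$

Choose a constant $H\ge1$ with $1/H+e^{-H/2}\le\beta/2$. Let $V=\{v:1/H\le n\tau(v)\le H\}$, and let $v_0$ be the largest value with $n\tau(v_0)>H$. For large $n$, both $v_0$ and $V$ lie in $[0,v_{\max}]$, by symmetry and Hoeffding's inequality.

On a uniform instance, the maximum inner product lies above $V$ with probability less than $1/H$, by a union bound. By (3) we have $\tau(v_0+2)\ge\tau(v_0)/2$. The maximum is therefore at most $v_0$ with probability $(1-\tau(v_0+2))^n\le e^{-H/2}$.

The index returns a code of inner product $v$ with probability exactly $n\pi(v)h(v)$. Hence
$$\sum_{v\in V}n\pi(v)h(v)\ge\beta/2.$$
On $V$, (3) gives $n\pi(v)=O(\sqrt{\log n/p})$, and the claim follows. ∎

### 5.2 From Partial Match to Hamming Distance

We use the local limit theorem for a sum $S$ of independent Bernoulli variables, not necessarily identically distributed [26]. If $S$ has mean $\mu$ and variance $\sigma^2$, and $\varphi$ is the standard normal density, then
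$$\max_{u\in\mathbb Z}\big|\sigma\Pr[S=u]-\varphi((u-\mu)/\sigma)\big|=O(1/\sigma).\tag{4}$$

**Proposition 4.** *An average-case index with exponent $\alpha$ yields a structure for random partial match with $C=1000$. This structure has polynomial preprocessing, query time $O(n^\alpha+p\,\mathrm{polylog}\,n)$, and success probability $\Omega(1/\log n)$.*

*Proof.* Define $w_i\in\mathbb R^p$ by $w_{ij}=(-1)^{W_{ij}}|G_{ij}|$, where the $G_{ij}$ are independent standard Gaussians. Draw a uniformly random orthogonal matrix $U$, and index the codes $x_i=\mathrm{sgn}(Uw_i)$.

Given $Q$, put $w_0=\mathbf 1_Q/\sqrt L$ and $q^0=\mathrm{sgn}(Uw_0)$. This requires adding only $L$ columns of $U$. Draw $\lambda$ uniformly from $[0,1/2]$, and flip each bit of $q^0$ independently with probability $(1-\lambda)/2$. Submit the result $q$ to the index.

For $i\ne J$, the vectors $w_i$ are independent standard Gaussians. The corresponding codes are therefore uniform and independent of $(J,x_J,q)$. The law of $(x_J,q)$ is invariant under simultaneous signed permutations of coordinates, and these act transitively on pairs with a given inner product. The success probability is thus
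$$\sum_v\Pr[\langle x_J,q\rangle=v]\,h(v).\tag{5}$$

*Before flipping.* With probability $1-o(1)$, we have $\langle w_J,w_0\rangle=(\sqrt{2/\pi}+o(1))\sqrt L$ and $\|w_J\|=(1+o(1))\sqrt p$. The cosine $\kappa$ between these two vectors then lies in $[0.75,0.85]\cdot\sqrt{L/p}$. Condition on such a value of $\kappa$.

For a uniformly random orthonormal pair $(u,u')$, define
$$I(\omega)=\big\langle\mathrm{sgn}\,u,\ \mathrm{sgn}(u\cos\omega+u'\sin\omega)\big\rangle.$$
Each coordinate changes sign exactly once as $\omega$ runs over $[0,\pi]$, so $I$ is nonincreasing. The inner product $I_0=\langle x_J,q^0\rangle$ has the law of $I(\arccos\kappa)$.

Compare this with two Gaussian vectors whose coordinate pairs are independent with correlation $\kappa'$. By rotation invariance, their signs have inner product $I(\Omega)$, where the angle $\Omega$ is independent of $(u,u')$. The cosine of $\Omega$ is $\kappa'$ up to fluctuations of order $p^{-1/2}$. Also, $I(\Omega)$ is a sum of $p$ independent signs with total mean $(2p/\pi)\arcsin\kappa'$.

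Take $\kappa'=\kappa/2$ and $\kappa'=2\kappa$ in turn. Since $\kappa\to0$ and $\kappa\sqrt p\to\infty$, monotonicity gives $p\kappa/4\le I_0\le2p\kappa$ with probability $1-o(1)$. In that event,
$$5\sqrt{p\log n}\le I_0\le60\sqrt{p\log n}.\tag{6}$$

*After flipping.* Fix $x_J$ and $q^0$ satisfying (6), and fix $v\in[0,v_{\max}]$. With probability at least $2\sqrt p/I_0$, we have $|\lambda I_0-v|\le\sqrt p$.

Given such a $\lambda$, the inner product $\langle x_J,q\rangle$ is a sum of independent signs. Its mean is $\lambda I_0$ and its variance lies in $[3p/4,p]$. By (4), it equals $v$ with probability $\Omega(1/\sqrt p)$. Altogether,
$$\Pr[\langle x_J,q\rangle=v]=\Omega\big(1/\sqrt{p\log n}\big).$$
Proposition 3 now shows that (5) is $\Omega(1/\log n)$.

*Precision.* Generate $U$ by Gram–Schmidt orthogonalization of a Gaussian matrix. Except with probability $O(1/n)$, this matrix has polynomially bounded condition number, and every quantity whose sign is taken has magnitude at least $n^{-O(1)}$. Working with $O(\log^2n)$ bits therefore changes the success probability by $O(1/n)$. ∎

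### 5.3 Query Costs

**Theorem 2 [Worst Case to Uniform Codes].** *Assume J and fix $0<\varepsilon<1$. Suppose that codes of length $\lfloor n^\varepsilon\rfloor$ have an average-case index with exponent $\alpha$. Then for all $\eta,\zeta>0$, codes of length $\lfloor\log^{2-\eta}n\rfloor$ have a worst-case index with exponent $\max(\alpha,\varepsilon)+\zeta$.*

*Proof.* Proposition 4 gives a partial match structure with query time $O(n^{\max(\alpha,\varepsilon)+\zeta/2})$. Apply Theorem 1 with $\zeta/2$ in place of $\zeta$. ∎

**Corollary 1 [Search Complexity for Uniform Codes].** *Assume J and OV, and fix $\varepsilon,\delta\in(0,1)$. Codes of length $\lfloor n^\varepsilon\rfloor$ have no average-case index with exponent $1-\delta$. Likewise, for every $C>0$, random partial match has no structure with polynomial preprocessing, query time $O(n^{1-\delta})$, and success probability $n^{-o(1)}$.*

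*Proof.* Otherwise, Theorem 2 or Theorem 1 gives a worst-case index for length $\lfloor\log^{3/2}n\rfloor$ with some exponent $\alpha'<1$. Let its preprocessing time be $O(n^{c'})$, with $c'\ge2$. The rest is the standard reduction [9], [11].

Take an Orthogonal Vectors instance with $N$ vectors on each side and dimension $d_0=O(\log N)$. Encode the first set by $0\mapsto10$, $1\mapsto01$, and the second by $0\mapsto00$, $1\mapsto10$. The encodings of $y$ and $z$ are at distance $d_0-\|z\|_H+2\langle y,z\rangle$. A nearest code to $z$ therefore minimizes $\langle y,z\rangle$.

Split the first set into groups of $n=\lceil N^{1/c'}\rceil$ vectors. For large $N$ we have $2d_0\le\log^{3/2}n$. Index each group, query it with every $z$, and test the returned vectors for orthogonality. An existing orthogonal pair is detected with probability at least $1-1/n$. The total time is
$$O\big((N/n)(n^{c'}+Nn^{\alpha'})\big)=O\big(N^{2-(1-\alpha')/c'}\big).$$
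The exponent does not depend on the constant in $d_0$, which contradicts OV. ∎

## 6 Conclusion

Assuming that noisy juntas are pseudorandom, a truly sublinear index for uniform codes of length $n^\varepsilon$ would give one for all datasets of length $\log^{2-\eta}n$, with polynomial preprocessing in both cases. If the Orthogonal Vectors conjecture also holds, no such index exists. Under these assumptions, the fast behavior of Hamming indexes on long uniform codes at small radii cannot extend to the nearest neighbor radius, however the index is designed.

The proof leaves three cases open. It needs polynomially many columns to hide its keys, so it gives no bound for uniform codes of polylogarithmic length. It disguises the dataset together with one query, so it gives no bound for a batch of independent uniform queries processed jointly. Finally, it treats Hamming distance and does not cover the angular search that is also studied in [2].
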